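# Which Eigenvectors Can a Shared Network Learn? A Parity Law for Laplacian Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The augmented Lagrangian Laplacian objective (ALLO) uses stop-gradients to make the sorted smallest Laplacian eigenvectors the only stable equilibrium of training. This guarantee treats the eigenvectors as independent variables, while in practice they are the outputs of a single network. We determine what remains of it when parameters are shared. For any sufficiently wide ReLU network with three hidden layers, and any barrier coefficient $b>2$, an ordered list of eigenvectors is the output of a stable regular equilibrium if and only if it has an even number of inversions. Thus exactly half of all lists can be learned, including orderings of the *largest* eigenvectors. We also find the sharp limit of the original guarantee. For large barriers it holds whenever the tangent kernel has condition number below $3+2\sqrt2$, and both the stability of the correct solution and the instability of the others can fail above this constant. The parity law extends to Sanger's rule and to sequential nesting, and a weighted objective avoids it for every architecture.

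## 1 Introduction

Reinforcement learning agents use eigenvectors of the graph Laplacian to discover options, shape rewards and plan (Machado et al., 2017; Wu et al., 2019; Shehmar et al., 2026). When the state space is large, these eigenvectors are learned by a neural network. It then matters which solutions the training procedure can settle on.

The graph drawing objective of Wu et al. (2019) identifies only the span of the first $d$ eigenvectors. Wang et al. (2021) separate them with decreasing weights. Gomez et al. (2024) use stop-gradients and dual variables instead, and prove that the sorted eigensystem is the only stable equilibrium of their objective, ALLO. Ahmed et al. (2025) analyze a variant without dual variables, and Gao et al. (2021) prove global convergence for related triangular eigensolvers.

As far as we know, all such guarantees for stop-gradient rules let **each output move independently of the others**. ALLO, however, is run on one network with $d$ outputs, where a step meant for one output also moves the rest. Ryu et al. (2024) warn that this disrupts the inductive reasoning behind such rules, while Ryu et al. (2025) report that they often work well regardless. Neither work determines whether sharing **changes the set of stable solutions**.

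In this work we show that it does, and we describe the new set exactly: only the parity of the ordering is protected (Theorem 1). We then give a condition, independent of the dimension and of the spectral gaps, under which the original guarantee holds (Theorem 2). Its threshold on the tangent kernel is sharp (Theorem 3).

The closest analysis concerns temporal-difference learning, another update that is not a gradient. It can diverge under nonlinear approximation (Tsitsiklis & Van Roy, 1997), and Brandfonbrener & Bruna (2020) prove that it converges when the tangent kernel is well conditioned. We borrow their viewpoint. We also use classical ideas on matrix stabilization (Fisher & Fuller, 1958; Ballantine, 1968) and inertia (Ostrowski & Schneider, 1962). The necessity of even parity is an index obstruction of the kind known in game dynamics (Demichelis & Ritzberger, 2003). Our main point is that it is the only obstruction.

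## 2 Background

We first fix notation for the candidate solutions, and then recall the objective and its dynamics.

**Laplacian Representation.** There are $n$ states, and $2\le d\le n$. The Laplacian $L$ is symmetric, with orthonormal eigenvectors $e_1,\dots,e_n$. As in Theorem 1 of Gomez et al. (2024), its eigenvalues are simple: $0\le\lambda_1<\dots<\lambda_n\le2$.

A *selection* is an injective map $\sigma:\{1,\dots,d\}\to\{1,\dots,n\}$. The Laplacian representation corresponds to the identity selection. We extend $\sigma$ to a permutation by appending the unused indices in increasing order, and let $\ell(\sigma)$ be the number of pairs $j<i$ with $\sigma(j)>\sigma(i)$. We call $\sigma$ *even* or *odd* according to $\ell(\sigma)$. Exchanging $\sigma(1)$ and $\sigma(2)$ flips the parity. Hence half of the selections are even, and every set of $d$ eigenvectors has an even ordering.

**The Augmented Lagrangian Laplacian Objective.** For $u=(u_1,\dots,u_d)\in\mathbb R^{nd}$, let $c_{ij}=\langle u_i,u_j\rangle-\delta_{ij}$ for $j\le i$. ALLO is $\sum_i\langle u_i,Lu_i\rangle+\sum_{j\le i}(\beta_{ij}c_{ij}+bc_{ij}^2)$, with the gradient stopped in the second argument of each $c_{ij}$. In place of the gradient in $u_i$, it therefore uses
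$$g_i=2Lu_i+\sum_{j\le i}(\beta_{ij}+2b\,c_{ij})\,u_j .\tag{1}$$

**The Parametric Setting.** A model is a map $u=\Phi(\theta)$ from weights to the table of outputs. We study exact, continuous-time training:
$$\dot\theta=-D\Phi(\theta)^\top g,\qquad \dot\beta=\alpha c,\qquad \dot b=\alpha'|c|^2,\tag{2}$$
with dual rate $\alpha>0$ and barrier rate $\alpha'\ge0$. Then $\dot u=-K(\theta)g$, where $K=D\Phi\,D\Phi^\top$ is the *tangent kernel* (Jacot et al., 2018). The tabular setting is $K=I$.

We call $\theta$ *regular* if $\Phi$ is smooth near $\theta$ and $K(\theta)\succ0$, so that the model can move its outputs in every direction. At a regular equilibrium, $g=0$ and $c=0$. By Lemma 2 of Gomez et al. (2024), these equations hold exactly when $u_i=\pm e_{\sigma(i)}$ and $\beta_{ij}=-2\lambda_{\sigma(i)}\delta_{ij}$ for some selection $\sigma$.

## 3 ALLO with Shared Parameters

**Linearized Dynamics.** Fix a regular equilibrium with output $u^*$, duals $\beta^*$, selection $\sigma$ and kernel $K$. Let $f_i=u_i^*$ for $i\le d$ and $f_i=e_{\sigma(i)}$ for $i>d$. Write $\mu_i=\lambda_{\sigma(i)}$ and $\gamma_{ij}=\mu_i-\mu_j$. We describe a perturbation $z=(x,y)$ of $u^*$ in the orthonormal coordinates
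$$x_{ij}=\langle\delta u_j,f_i\rangle\quad(j\le d,\ j<i\le n),\qquad y_{ij}=\langle\delta u_i,f_j\rangle\quad(j\le i\le d),$$
and write $\nu=\delta\beta$.

To first order, $\delta c_{ij}=x_{ij}+y_{ij}$ for $j<i$, and $\delta c_{ii}=2y_{ii}$. We abbreviate this as $\delta c=Az=Px+Ey$, where $E$ is diagonal with entries $E_{ij}\in\{1,2\}$. Note that $E^{-1}P=P$. Differentiating (1) gives
$$\delta g_i=2(L-\mu_i)\,\delta u_i+\sum_{j\le i}(\nu_{ij}+2b\,\delta c_{ij})f_j .$$
Let $G$ and $\tilde G$ be the diagonal matrices with entries $\gamma_{ij}$ on the $x$ and $y$ coordinates, respectively. Then $\delta g=Jz+B\nu$, and $\zeta=(z,\nu)$ follows $\dot\zeta=-\mathcal J\zeta$ to first order, where
$$J=2\begin{pmatrix}G&0\\ bP&bE-\tilde G\end{pmatrix},\qquad B=\begin{pmatrix}0\\ I\end{pmatrix},\qquad \mathcal J=\begin{pmatrix}KJ&KB\\-\alpha A&0\end{pmatrix}.\tag{3}$$
The matrix $G$ is invertible and has exactly $\ell(\sigma)$ negative entries.

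**Stability.** A matrix is *positive stable* if all its eigenvalues have positive real part. We call the equilibrium *stable* if $\mathcal J$ is positive stable, and *unstable* if $\mathcal J$ has an eigenvalue with negative real part. These terms keep their usual meaning despite the redundant weights and the moving barrier.

**Lemma 1.** *Every trajectory of (2) that starts close enough to a stable regular equilibrium stays close to it, and $(u,\beta)\to(u^*,\beta^*)$ exponentially fast. An unstable regular equilibrium is Lyapunov unstable.*

*Proof.* Let $\zeta=(u-u^*,\beta-\beta^*)$. Both $g$ and $c$ vanish at $\zeta=0$ for every $b$. So, for any $\delta>0$, we have $|\dot\zeta+\mathcal J\zeta|\le\delta|\zeta|$ in a neighborhood of the equilibrium. If $\mathcal J$ is positive stable and $\delta$ is small, a quadratic Lyapunov function for $\mathcal J$ gives exponential decay of $\zeta$ while the trajectory stays there. Since $|\dot\theta|+|\dot b|=O(|\zeta|)$, the total displacement is $O(|\zeta(0)|)$, so a trajectory that starts close enough never leaves.

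For the second claim, the surjection $(\delta\theta,\nu,\delta b)\mapsto(D\Phi\,\delta\theta,\nu)$ intertwines the linearization of (2) with $-\mathcal J$. That linearization therefore has an eigenvalue with positive real part. ∎

**How Sharing Interferes.** The violation of a constraint is $x_{ij}+y_{ij}$, but the stop-gradient corrects it only along $y_{ij}$. The correction thus makes an angle of $45^\circ$ with the true gradient of the constraint. If the kernel turns it by more than another $45^\circ$, the penalty increases the violation.

For example, take the identity selection and a linear model with $x_{21}=\theta_1-2\theta_2$ and $y_{21}=\theta_2$, tabular in all other coordinates. The block of $\mathcal J$ on $(x_{21},y_{21},\nu_{21})$ has trace $8(\lambda_2-\lambda_1)-2b$. So the Laplacian representation is unstable for every $b>4(\lambda_2-\lambda_1)$.

## 4 Theoretical Results

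We first check that function approximation alone is harmless. The next proposition covers separate networks, as well as the infinite-width kernel $I_d\otimes\Theta$ with $\Theta\succ0$, however badly conditioned. Proofs omitted from this section are in the Appendix.

**Proposition 1.** *Let $b>2$, and suppose that $K$ is block diagonal with one block per output. Then the equilibrium is stable if $\sigma$ is the identity, and unstable otherwise.*

For shared parameters we need two lemmas. A positive definite kernel cannot change the number of unstable directions of a symmetric Jacobian. The first lemma, which is in substance part of Ballantine's (1968) work on products of three positive definite matrices, shows how little of this survives without symmetry.

**Lemma 2.** *Let $M$ be a real nonsymmetric matrix with $\det M>0$ and $v^\top Mv>0$ for some $v$. Then $KM$ is positive stable for some $K\succ0$.*

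The second lemma shows that an ordinary network has every kernel, up to scale. By a *wide ReLU network* we mean a fully connected network with biases, $d$ linear outputs, and at least three hidden ReLU layers of width at least $n(d+1)$. The states may have any distinct input encodings, such as grid coordinates.

**Lemma 3.** *Fix a wide ReLU network, an output $u^*\in\mathbb R^{nd}$ and a matrix $K\succ0$. For every sufficiently large $T$ there is a regular $\theta$ with $\Phi(\theta)=u^*$ and $K(\theta)=TK$.*

We can now say exactly which selections such a network can learn.

**Theorem 1 (Parity law).** *Fix a wide ReLU network, $b>2$, $\alpha>0$ and $\alpha'\ge0$.*

*(a) If $\sigma$ is odd, every regular equilibrium with selection $\sigma$ is unstable. This holds for any model.*

*(b) If $\sigma$ is even, then for every choice of signs the network has a stable regular equilibrium with outputs $\pm e_{\sigma(1)},\dots,\pm e_{\sigma(d)}$.*

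*(c) If $d\ge3$ or $b\ne2(\lambda_2-\lambda_1)$, the network also has an unstable regular equilibrium whose output is the Laplacian representation.*

*Proof.* (a) After factoring $K$ out of the first block row of $\mathcal J$, we get
$$\det\mathcal J=\det K\cdot\det\begin{pmatrix}2G&0&0\\2bP&2(bE-\tilde G)&I\\-\alpha P&-\alpha E&0\end{pmatrix}=\det K\,\det(2G)\,\det(\alpha E).$$
Its sign is $(-1)^{\ell(\sigma)}$. A real matrix with negative determinant has a negative eigenvalue.

(b) The coordinates $y_{ii}$ split off from $J$, so $J=J'\oplus4bI$. The matrix $J'$ is triangular, and its diagonal entries on the $y$ coordinates are positive because $b>2\ge|\gamma_{ij}|$. Since $\sigma$ is even, $\det J'>0$. Since $P\ne0$, the matrix $J'$ is not symmetric. Lemma 2 gives $K'\succ0$ with $K'J'$ positive stable.

Let $K=K'\oplus I$, so that $KJ$ is positive stable. The Schur complement of $KJ$ in $\mathcal J$ is
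$$\alpha AJ^{-1}B=\tfrac{\alpha}{2}E(bE-\tilde G)^{-1},$$
a positive diagonal matrix. By separation of time scales (Lemma 4 in the Appendix), replacing $K$ by $TK$ makes $\mathcal J$ positive stable for all large $T$. Lemma 3 realizes this kernel.

(c) Let $\sigma$ be the identity. On the plane $(x_{ij},y_{ij})$, the symmetric part of $J$ has determinant $-(b-2\gamma_{ij})^2$. By hypothesis this is negative for some $j<i\le d$, so $v^\top Jv<0$ for some $v$. For $K=vv^\top+\varepsilon I$ with $\varepsilon>0$ small, $\operatorname{tr}(KJ)<0$. Lemma 3 realizes $TK$, for which $\operatorname{tr}\mathcal J<0$. ∎

By Lemma 1, the equilibria in (b) attract open sets of initial conditions, even with barrier ascent. They can also be reached when the duals start at zero.

**Corollary 1.** *Fix a wide ReLU network, $b(0)>2$ and $\alpha'\ge0$. Let $\beta(0)=0$, and draw the initial weights and biases from any everywhere positive density. If $\alpha$ is large enough, then for each even $\sigma$ the outputs converge to $(e_{\sigma(1)},\dots,e_{\sigma(d)})$ with positive probability.*

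Next we ask how much sharing the original guarantee tolerates. We compare $K$ with an unshared kernel $K_0=I_d\otimes h(L)$, where the function $h>0$ gives the speed at which each frequency is learned. Let
$$h_i=h(\mu_i),\qquad \underline h=\min_{j\le d}h_j,\qquad \tau^2=\max_{j<i\le d}h_i/h_j,$$
and suppose that, for some $0\le\rho<1$,
$$(1-\rho)K_0\preceq K\preceq(1+\rho)K_0.\tag{4}$$

**Theorem 2.** *If (4) holds and*
$$\rho^2(1+\tau^2)+\frac{16}{b}+\frac{\alpha}{b^2\,\underline h}<1,\tag{5}$$
*then $\mathcal J$ has no eigenvalue on the imaginary axis and exactly $\ell(\sigma)$ eigenvalues with negative real part.*

*Proof.* We construct an indefinite quadratic form that decreases along $\dot\zeta=-\mathcal J\zeta$. Define
$$p=2Gx,\qquad w=\nu-2\tilde Gy,\qquad q=w+2bAz,\qquad v=(p,q),\qquad a=\frac{\alpha}{2b}.$$
The linear dynamics give $\dot z=-Kv$ and $\dot w=a(q-w)-2\tilde G\dot y$. The triple $(x,q,w)$ determines $Az$, then $y$, then $\nu$, so it is a coordinate system. With $\xi=1/(1+\tau^2)$ and $m_j=a/(a+4h_j)$, let
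$$\mathcal V=x^\top Gx+\frac{\xi}{4b}\sum_{j\le i}\frac{q_{ij}^2+m_jw_{ij}^2}{E_{ij}} .$$
This form is nondegenerate and has $\ell(\sigma)$ negative squares. From $\dot q=\dot w+2b(P\dot x+E\dot y)$ and $E^{-1}P=P$, we obtain
$$\dot{\mathcal V}=-\tilde v^\top Kv+\frac{\xi}{2b}\sum_{j\le i}\frac{(q_{ij}+m_jw_{ij})\,\dot w_{ij}}{E_{ij}},\qquad \tilde v=(p+\xi P^\top q,\ \xi q).\tag{6}$$

Consider the first term, and write $\|v\|^2=v^\top K_0v$. The matrix $K_0$ is diagonal, with entry $h_i$ at $x_{ij}$ and $h_j$ at $y_{ij}$. Hence
$$\|\tilde v-v\|^2\le\big(\xi^2\tau^2+(1-\xi)^2\big)\|v\|^2=(1-\xi)\|v\|^2 .$$
Together with (4), this gives
$$\tilde v^\top Kv\ \ge\ \tfrac12\big(\|\tilde v\|^2+\xi\|v\|^2\big)-\rho\|\tilde v\|\|v\|\ \ge\ \tfrac12(\xi-\rho^2)\|v\|^2 .$$

For each summand of the second term, we drop the indices and use $XY\le(aX+mY)^2/(4am)$, $m\le1$ and $|\gamma|\le2$:
$$(q+mw)\dot w\le\frac{\big(a(1+m)q-2m\gamma\dot y\big)^2}{4am}\le\frac{2a}{m}q^2+\frac{8m}{a}\dot y^2\le(2a+8h_j)q^2+\frac{2\dot y^2}{h_j}.$$
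By (4), $\dot z^\top K_0^{-1}\dot z\le(1+\rho)^2\|v\|^2\le4\|v\|^2$. So the sum in (6) is at most $(16+2a/\underline h)\|v\|^2$, and
$$\dot{\mathcal V}\le-\frac\xi2\Big(1-\rho^2(1+\tau^2)-\frac{16}b-\frac{\alpha}{b^2\underline h}\Big)\|v\|^2 .$$

An eigenvalue on the imaginary axis would give a nonzero periodic or constant solution, along which $v\equiv0$. Then $x\equiv0$ and $z$ is constant, and $q\equiv0$ forces $\nu$ to be constant. Hence $Az=0$, so $y=0$ and $\nu=0$, a contradiction.

The space thus splits into solutions that decay forward in time, on which $\mathcal V\ge0$, and solutions that decay backward in time, on which $\mathcal V\le0$. Their dimensions are at most the numbers of positive and negative squares of $\mathcal V$, respectively. As the dimensions add up to that of the whole space, both bounds are equalities. ∎

For the identity selection, a decreasing $h$ gives $\tau<1$. A preference for low frequencies therefore increases the amount of sharing that the correct solution tolerates. The term $\rho^2(1+\tau^2)$ cannot be improved, and constant $h$ yields a universal threshold.

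**Theorem 3 (Sharp threshold).** *Fix $\alpha>0$ and let $\kappa^*=3+2\sqrt2$.*

*(a) If $K$ has condition number below $\kappa^*$, then for all large $b$ the equilibrium is stable if $\sigma$ is the identity, and unstable otherwise.*

*(b) If $\rho<1<\rho^2(1+\tau^2)$, some kernel satisfying (4) makes the equilibrium unstable for all large $b$. In particular, for every $\kappa>\kappa^*$ this happens to the Laplacian representation with a kernel of condition number $\kappa$.*

*(c) For every $\kappa>\kappa^*$ there is $\delta>0$ with the following property. If $d\ge3$ and $\lambda_2-\lambda_1<\delta(\lambda_3-\lambda_1)$, some kernel of condition number at most $\kappa$ makes the selection $(2,3,1,4,\dots,d)$ stable for all large $b$.*

The spectral condition in (c) describes an environment with a bottleneck, such as a random walk on a path with one weak edge.

*Proof.* (a) Let $\kappa$ be the condition number of $K$, and let $h$ be constant, equal to the average of the extreme eigenvalues of $K$. Then $\tau=1$, and (4) holds with $\rho=(\kappa-1)/(\kappa+1)$. Since $2\rho^2<1$ is equivalent to $\kappa<\kappa^*$, condition (5) holds for large $b$.

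(b) Choose $j<i$ attaining $\tau$. Let $K=K_0^{1/2}(I+\rho R)K_0^{1/2}$. Here $R$ vanishes off the plane $(x_{ij},y_{ij})$, and on that plane it is the reflection sending $(0,1)$ to $-(\tau,1)/\sqrt{1+\tau^2}$. The coordinates $(x_{ij},y_{ij},\nu_{ij})$ split off from $\mathcal J$, and their block has trace
$$2b\,h_j\big(1-\rho\sqrt{1+\tau^2}\big)+O(1).$$
This is negative for large $b$.

(c) Let $\Delta_1=\lambda_2-\lambda_1$ and $\Delta_2=\lambda_3-\lambda_1$. The only negative entries of $G$ are $\gamma_{31}=-\Delta_1$ and $\gamma_{32}=-\Delta_2$. Let $K=Q^{-1}$ on $(x_{31},x_{32},y_{31})$ and $K=\frac12I$ on the other coordinates, where
$$Q=\begin{pmatrix}1-\varepsilon^2&\varepsilon&1\\ \varepsilon&2&4\varepsilon\\ 1&4\varepsilon&3\end{pmatrix}.$$
At $\varepsilon=0$ the eigenvalues of $Q$ are $2$ and $2\pm\sqrt2$, so the condition number is $\kappa^*$. Fix $\varepsilon>0$ so small that $K\succ0$ has condition number at most $\kappa$, and set $\delta=\varepsilon^2/2$.

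The variables $(x_{31},x_{32},y_{31},\nu_{31})$ form a closed subsystem, and $\mathcal J$ is block triangular. Its other diagonal blocks are positive gaps, or $2\times2$ blocks on $(y_{ij},\nu_{ij})$ with positive trace and determinant for $b>2$. It remains to treat the subsystem.

Its exponents $\eta$ are the roots of the quartic
$$\eta\det\!\Big(\eta Q+H+\big(2b+\tfrac\alpha\eta\big)(0,0,1)^\top(1,0,1)\Big)=\eta\det(\eta Q+H)+(2b\eta+\alpha)\chi(\eta),$$
where $H=2\operatorname{diag}(-\Delta_1,-\Delta_2,\Delta_1)$ and
$$\chi(\eta)=\det\begin{pmatrix}-\varepsilon^2\eta-2\Delta_1&\varepsilon\eta\\-3\varepsilon\eta&2\eta-2\Delta_2\end{pmatrix}=\varepsilon^2\eta^2+2(\varepsilon^2\Delta_2-2\Delta_1)\eta+4\Delta_1\Delta_2 .$$
All coefficients of $\chi$ are positive, so both of its roots have negative real part. As $b\to\infty$, two roots of the quartic tend to those of $\chi$, and one real root tends to $0$. The fourth tends to $-\infty$, because the four sum to $-2b\varepsilon^2/\det Q+O(1)$. Their product is $\alpha\chi(0)/\det Q>0$, so the small root is negative as well. ∎

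## 5 Other Objectives

**Other Stop-Gradient Rules.** The parity law does not depend on the dual variables. Let $C\succ0$ have eigenvectors $e_1,\dots,e_n$ with strictly decreasing eigenvalues. Let $a_i$ be the eigenvalue of $e_{\sigma(i)}$, and let $\Pi_i=\sum_{j\le i}u_ju_j^\top$. Consider the following rules, where $x_{ii}$ stands for $y_{ii}$.

| Rule | $g_i$ | $u_i^*$ | $y_{ij}$ component of $\delta g$ |
|---|---|---|---|
| Sequential low-rank approximation (Gao et al., 2021; Ryu et al., 2024) | $(\Pi_i-C)u_i$ | $\sqrt{a_i}f_i$ | $\sqrt{a_ia_j}\,x_{ij}+a_iy_{ij}$ |
| Sanger (1989) | $(\Pi_i-I)Cu_i$ | $f_i$ | $a_i(x_{ij}+y_{ij})$ |
| Sequential orbital minimization (Ryu et al., 2025) | $(\Pi_iC+C\Pi_i-2C)u_i$ | $f_i$ | $(a_i+a_j)(x_{ij}+y_{ij})$ |

For $C=I-L/b$, the first rule is ALLO without duals, up to the factor $2b$.

**Corollary 2.** *For each of these rules, the flow $\dot\theta=-D\Phi^\top g$ on a wide ReLU network has a stable regular equilibrium with output $u^*$ if and only if $\sigma$ is even.*

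*Proof.* Here $\mathcal J=K\,Dg$. In each case the $x_{ij}$ component of $\delta g$ is $(a_j-a_i)x_{ij}$. With the last column of the table, this shows that $Dg$ is triangular and nonsymmetric, has a positive diagonal entry, and has determinant of sign $(-1)^{\ell(\sigma)}$. If $\sigma$ is odd, then $\det\mathcal J<0$. If $\sigma$ is even, Lemmas 2 and 3 apply. ∎

**A Guarantee for Every Architecture.** Uniqueness is restored by keeping the duals of ALLO and replacing its stop-gradients with the weights $\omega_i=d-i+1$ of Wang et al. (2021):
$$\sum_i\omega_i\langle u_i,Lu_i\rangle+\sum_{j\le i}\omega_i\big(\beta_{ij}c_{ij}+b\,c_{ij}^2\big).\tag{7}$$
The classical local theory of primal-dual dynamics (Arrow et al., 1958) then applies, and gives a barrier that needs no tuning.

**Proposition 2.** *Let $g$ in (2) be the true gradient of (7), and let $b>2d$. For any model, the regular equilibria satisfy $u_i=\pm e_{\sigma(i)}$ and $\beta_{ij}=-\lambda_{\sigma(i)}\delta_{ij}$ for some selection $\sigma$. They are stable if $\sigma$ is the identity, and unstable otherwise.*

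## 6 Conclusion

Whether stop-gradients order the eigenvectors depends on the parameterization. They do so for separate networks, and for shared ones with a large barrier and a kernel of condition number below $3+2\sqrt2$. Over all the weights of an ordinary ReLU network, they enforce only the parity of the ordering.

Our results concern exact continuous-time dynamics and regular equilibria. They give no lower bound on the probability in Corollary 1, which may be very small, so they are consistent with the empirical success of ALLO. Two questions remain open: whether typical training keeps the kernel in the stable range, and how (7) compares with ALLO in practice.

## A Additional Theoretical Derivations

### A.1 Two standard lemmas

**Lemma 4.** *Let $X$ be a $2\times2$ block matrix such that $X_{11}$ and $S=X_{22}-X_{21}X_{11}^{-1}X_{12}$ are positive stable. Then $X_T=\operatorname{diag}(TI,I)X$ is positive stable for all large $T$.*

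*Proof.* As $T\to\infty$,
$$X_T/T\to\begin{pmatrix}X_{11}&X_{12}\\0&0\end{pmatrix},\qquad X_T^{-1}\to\begin{pmatrix}0&*\\0&S^{-1}\end{pmatrix}.$$
So one group of eigenvalues of $X_T$ is asymptotic to those of $TX_{11}$, and another converges to those of $S$. For large $T$ the groups are disjoint and exhaust the spectrum. ∎

**Lemma 5.** *Let $K\succ0$, let $H$ be symmetric, let $A$ have full row rank, and let $D$ be positive diagonal. Put*
$$X=\begin{pmatrix}KH&KA^\top D\\-\alpha A&0\end{pmatrix}.$$
*If $H\succ0$, then $X$ is positive stable. If $z^\top Hz<0$ for some $z\in\ker A$, then $X$ has a negative eigenvalue.*

*Proof.* For $\eta\ne0$, the number $-\eta$ is an eigenvalue of $X$ exactly when $N(\eta)=\eta K^{-1}+H+\alpha\eta^{-1}A^\top DA$ is singular. If $H\succ0$, then $X$ is invertible, and $N(\eta)$ has positive definite Hermitian part whenever $\operatorname{Re}\eta\ge0$. In the second case, $z^\top N(\eta)z<0$ for small $\eta>0$ and $N(\eta)\succ0$ for large $\eta$, so $N$ is singular in between. ∎

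### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* Group the variables by output, as $(\delta u_i,\nu_{i1},\dots,\nu_{ii})$. Then $\mathcal J$ is block triangular. Its $i$-th diagonal block has the form in Lemma 5, with
$$H=2(L-\mu_i)+2b\sum_{j<i}f_jf_j^\top+4bf_if_i^\top,\qquad D=\operatorname{diag}(1,\dots,1,\tfrac12),$$
and with constraint rows $f_1^\top,\dots,f_{i-1}^\top,2f_i^\top$. For the identity selection, every such $H$ is positive definite. Otherwise $\mu_k<\mu_i$ for some $i\le d$ and $k>i$, and $z=f_k$ is a negative direction annihilated by the constraint rows. ∎

*Proposition 2.* Let $U=[u_1,\dots,u_d]$ and $W=\operatorname{diag}(\omega_i)$. At a regular equilibrium, $U^\top U=I$ and $2LUW+U\Lambda=0$, where $\Lambda$ is symmetric with $\Lambda_{ij}=\omega_iE_{ij}\beta_{ij}$ for $j\le i$. Thus $U^\top LU$ commutes with $W$, so it is diagonal, and so is $\Lambda$. This gives the stated equilibria.

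The linearization has the form in Lemma 5, where $D$ has entries $\omega_i$ and
$$\tfrac12z^\top Hz=\sum\omega_j\gamma_{ij}x_{ij}^2-\sum\omega_i\gamma_{ij}y_{ij}^2+b\sum\omega_i(Az)_{ij}^2 .$$
For the identity selection, the block on $(x_{ij},y_{ij})$ has a positive first entry and determinant $\omega_i\gamma_{ij}[b(\omega_j-\omega_i)-\omega_j\gamma_{ij}]$, which is positive as $b>2d$. The remaining coordinates have positive coefficients, so $H\succ0$.

On $\ker A$ the form equals $\sum(\omega_j-\omega_i)\gamma_{ij}x_{ij}^2$, where $\omega_i=0$ for $i>d$. So any inversion gives a negative direction. ∎

### A.3 Proof of Lemma 2

Let $m\ge2$ be the size of $M$, and call $v$ *positive* if $v^\top Mv>0$.

*Step 1: if $m\ge3$, there are positive $v,w$ with $v^\top Mw=0$.* Suppose not. Write $M=S+\Omega$ with $S$ symmetric and $\Omega\ne0$ skew. For positive $w$, the hyperplane $(Mw)^\perp$ contains no positive vector, so $S$ has exactly one positive eigenvalue.

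Moreover, $S$ is invertible. Indeed, suppose $Sk=0$ with $k\ne0$. Since $M$ is invertible and the positive vectors form an open set, some positive $w$ has $k^\top Mw\ne0$. Every $v=w+tk$ is positive, and one of them has $v^\top Mw=0$.

So, after a change of basis, $S=\operatorname{diag}(1,-I_{m-1})$. The cone $\mathcal C=\{(v_0,p):v_0>|p|\}$ is connected, and $v^\top Mw$ does not vanish on $\mathcal C\times\mathcal C$. It is therefore positive there, and nonnegative on the closure. Applying this to both $(v,w)$ and $(w,v)$ gives $|v^\top\Omega w|\le v^\top Sw$ on the closure.

Take orthonormal $p,p'\in\mathbb R^{m-1}$, and let $v=(1,p)$ and $w=(1,p\cos\varphi+p'\sin\varphi)$. The right side is $1-\cos\varphi=O(\varphi^2)$, so $(1,p)^\top\Omega\,(0,p')=0$. The same holds with $-p$ in place of $p$. Hence $(1,0)^\top\Omega\,(0,p')=0$ and $(0,p)^\top\Omega\,(0,p')=0$ for all orthonormal $p,p'$. This means $\Omega=0$, a contradiction.

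*Step 2: for some invertible $V$, all leading principal minors of $V^\top MV$ are positive.* For $m=2$, take any basis whose first vector is positive. For $m\ge3$, take $v,w$ from Step 1 and let $Z=(Mw)^\perp$. Then $v\in Z$ and $w\notin Z$. In a basis of $Z$ followed by $w$, the bilinear form $M$ is block triangular, so its restriction to $Z$ has positive determinant.

Positivity of this determinant and the presence of a positive vector both persist when $Z$ is perturbed. The normals of hyperplanes on which $\Omega$ vanishes form a proper algebraic set, so we may also assume that the restriction is nonsymmetric. Induction gives a suitable basis of $Z$, which we complete by any vector.

*Step 3.* Let $M_k$ be the leading $k\times k$ block of $V^\top MV$, and let $D_1=1$. Suppose $D_kM_k$ is positive stable with $D_k$ positive diagonal. Its Schur complement in $\operatorname{diag}(D_k,1)M_{k+1}$ is $\det M_{k+1}/\det M_k>0$, so Lemma 4 gives a suitable $D_{k+1}$. (This recovers the stabilization theorem of Fisher & Fuller, 1958.) Finally, let $K=VD_mV^\top$. Then $KM$ is similar to $D_mM_m$. ∎

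### A.4 Proof of Lemma 3

Choose an affine function of the input whose values on the states, after relabeling, are $0<t_1<\dots<t_n$. Set $t_0=0$, choose thresholds $\bar t_r\in(t_{r-1},t_r)$, and fix $R>0$ and $\varepsilon>0$. All weights not mentioned below are zero, and unused units have bias $-1$.

- The first hidden layer has one unit with output $\varepsilon t_s$ on state $s$. In a deeper network, the extra layers come next and copy this unit.
- The next layer has a *carrier* unit with output $t_s$, and $nd$ *control* units with zero incoming weights and bias $1$.
- The last hidden layer has units $(r,i)$ for $1\le r\le n$ and $0\le i\le d$. Each receives weight $R$ from the carrier. For $i\ge1$, it also receives weight $W_{rik}$ from control unit $k$. Its bias is set so that its pre-activation is $R(t_s-\bar t_r)$, whatever $W$ is.
- For $i\ge1$, unit $(r,i)$ feeds output $i$ with weight $1$. The activations of the units $(r,0)$ form an invertible triangular matrix, so we can choose their outgoing weights to make $\Phi(\theta)=u^*$.

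No pre-activation vanishes, so $\Phi$ is smooth near $\theta$.

The derivative of $u_i(s)$ in the bias of control unit $k$ is $v_k(i,s)=\sum_{r\le s}W_{rik}$. Through $W$, the vectors $v_1,\dots,v_{nd}\in\mathbb R^{nd}$ can be chosen freely. The derivative in the weight from the preceding active unit to control unit $k$ is $\varepsilon t_sv_k(i,s)$. No other derivative depends on $W$, because the control units have zero incoming weights. Hence
$$K(\theta)=K_{\rm rest}+\Big(\sum_kv_kv_k^\top\Big)\odot Z,\qquad Z_{(i,s),(i',s')}=1+\varepsilon^2t_st_{s'},$$
where $\odot$ is the entrywise product and $K_{\rm rest}$ does not depend on $W$.

Fix $\varepsilon$ so small that the entrywise quotient $K\oslash Z$ is positive definite. For large $T$, the matrix $(TK-K_{\rm rest})\oslash Z$ is then positive definite. It therefore equals $\sum_kv_kv_k^\top$ for some choice of the $v_k$. ∎

### A.5 Proof of Corollary 1

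Fix an even $\sigma$, and let $u_i^*=f_i=e_{\sigma(i)}$ and $b=b(0)$. The proof of Theorem 1(b) gives a kernel $K$ that is stabilizing for dual rate $1$ and acts as a scalar $k>0$ on the coordinates $y_{ii}$.

*The frozen system.* Consider $\dot u=-Kg$ and $\dot\beta=c$ with constant $b$, started at $(u^*,0)$. The set where $u_i=r_if_i$ and $\beta$ is diagonal is invariant. On it,
$$\dot r_i=-k\big(2\mu_i+\beta_{ii}+2b(r_i^2-1)\big)r_i,\qquad\dot\beta_{ii}=r_i^2-1 .$$
The function $\frac12r_i^2-\log r_i+\frac k2(\beta_{ii}+2\mu_i)^2$ is proper on $r_i>0$ and has derivative $-2bk(r_i^2-1)^2$. By LaSalle's principle, $(u,\beta)\to(u^*,\beta^*)$.

*Robustness.* Now perturb the initial output by at most $\delta$, allow a barrier rate of at most $\delta$, and let the kernel vary in time within distance $\delta$ of $K$. Apply Grönwall's inequality on a fixed initial interval, and the argument of Lemma 1 afterwards. For small $\delta$, this gives $\int|g|\le C_0$ for as long as the kernel bound holds, with $C_0$ independent of the perturbation. If the bound holds forever, then $(u,\beta)\to(u^*,\beta^*)$.

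*The network.* Let $\theta^*$ realize $\alpha K$ as in A.4, and rescale time by $\alpha$. The system (2) then has kernel $K(\theta)/\alpha$, dual rate $1$ and barrier rate $\alpha'/\alpha$. While the kernel bound holds, the weights travel a distance of at most $C_1\alpha^{-1/2}$, where $C_1=C_0(\|K\|+\delta)^{1/2}$.

It remains to verify the kernel bound on the ball of radius $2C_1\alpha^{-1/2}$ around $\theta^*$. As $\alpha\to\infty$, the only unbounded parameters are $W$ and the biases that compensate it. They lie in one layer and have size $O(\sqrt\alpha)$, with an asymptotic constant independent of $R$. So, on the ball, the pre-activations of the units $(r,i)$ move by at most $C_2+o(1)$, with $C_2$ independent of $R$. All other pre-activations move by $o(1)$.

Choose $R$ with $R\min_{r,s}|t_s-\bar t_r|>C_2+1$. For large $\alpha$, no unit then switches on or off within the ball. There $\Phi$ is a polynomial whose first and second derivatives are $O(\sqrt\alpha)$, so $K(\theta)/\alpha=K+O(\alpha^{-1/2})$.

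Hence, for large $\alpha$, all weights in a neighborhood of $\theta^*$ lead to $(u^*,\beta^*)$. This neighborhood has positive probability. As there are finitely many selections, one lower bound on $\alpha$ serves for all of them. ∎
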